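# Simpler Proofs of Approximation Guarantees for Parameterized Graph Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

LambdaCC is a graph clustering objective that charges $1-\lambda$ for each edge between clusters and $\lambda$ for each non-edge inside a cluster. Bengali and Veldt proved that it has a fast combinatorial 6-approximation when $\lambda\ge 1/2$. Their proof passes through an edge labeling problem, a derived graph, a general pivoting theorem, and a case analysis. We give a proof that needs none of these and yields a factor of 3. The algorithm runs the standard Pivot procedure repeatedly inside its own clusters and stops at a random time. The same elementary property of Pivot also gives a short proof of Bengali and Veldt's theorem on rounding arbitrary edge labelings, and shows that their original algorithm is a 5-approximation.

## 1 Introduction

Graph clustering asks for a partition of the nodes of a graph into groups that are dense inside and have few edges between them. The LambdaCC objective [11] sets the balance between these aims with a parameter $\lambda\in(0,1)$. At $\lambda=1/2$ it is cluster editing, and for $\lambda$ near 1 it is cluster deletion. The first constant-factor guarantee for this range came from a linear program (LP) with a constraint for every triple of nodes [11].

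The main result of Bengali and Veldt [6] removes the need for an LP. For every $\lambda\ge1/2$, they obtain a combinatorial randomized 6-approximation running in $O(\sum_v d_v^2)$ time, where $d_v$ is the degree of node $v$. They first approximate an edge labeling problem, LambdaSTC, within a factor of 3 by reducing it to hypergraph vertex cover. They then prove a rounding theorem, which turns any labeling into a clustering of at most twice the cost in expectation [6, Theorem 4.1 and Corollary 4.2]. This step invokes a theorem of van Zuylen and Williamson [9], whose hypotheses are checked on four types of pairs and eight types of triples.

***The present work: short proofs from one property of Pivot.*** We first prove the approximation result without computing a labeling. Our algorithm, RepeatPivot, applies Pivot inside every current cluster and then stops with probability $(1-\lambda)/\lambda$. This probability cancels the difference between the two penalties, so the classical analysis of unweighted Pivot applies and gives a factor of 3 (Theorem 4.1). The expected runtime is $O(\sum_v d_v^2)$ uniformly in $\lambda$, and it is linear for fixed $\lambda$. The factor holds against the LambdaSTC LP relaxation. Bengali and Veldt obtained $7-2/\lambda$ against this relaxation and asked whether 3 is possible.

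We then prove their rounding theorem and its corollary in full, including the deterministic version (Theorem 4.2 and Corollary 4.3). One observation replaces the general pivoting theorem and the case analysis: in every open wedge of the derived graph, a heaviest pair is labeled. The proof also lowers the factor for their algorithm from 6 to 5.

Every fact used in these proofs is proved below. We do not revisit the separate LP result of [6] for $\lambda<1/2$.

## 2 Preliminaries and Related Work

### 2.1 The LambdaCC Objective

Fix a graph $G=(V,E)$ and $\lambda\in[1/2,1)$. Give each pair $e$ of distinct nodes the weight

$$c_e=\begin{cases}1-\lambda & \text{if } e\in E,\\ \lambda & \text{if } e\notin E,\end{cases}$$

and write $c(S)=\sum_{e\in S}c_e$. A clustering *disagrees* with a graph on a pair if the pair is an edge between clusters or a non-edge inside a cluster. Disagreements with $G$ are called *mistakes*. The LambdaCC cost of a clustering with mistake set $M$ is $c(M)$, and $\mathbf{CC}_{(\lambda)}$ denotes the minimum cost.

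An *open wedge* is a triple of nodes spanning exactly two edges. We identify it with the set of its three pairs. Let $\mathcal W(H)$ be the set of open wedges of a graph $H$, and let $\mathcal W=\mathcal W(G)$. Every clustering makes a mistake in every $t\in\mathcal W$, because keeping both edges of $t$ inside a cluster puts its non-edge there too.

### 2.2 Correlation Clustering and Pivot

LambdaCC is a weighted form of correlation clustering [4]. For the unweighted problem, Ailon, Charikar, and Newman [2] introduced Pivot. At each step, it chooses an unclustered node uniformly at random and forms a cluster from this node and its unclustered neighbors. The following identity comes from their analysis.

**Lemma 2.1.** *Let $D$ be the set of pairs on which Pivot$(H)$ disagrees with a graph $H$. There are numbers $p_t\ge0$, for $t\in\mathcal W(H)$, such that every pair $e$ satisfies*

$$\Pr[e\in D]=\sum_{t\ni e}p_t.$$

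*Proof.* Consider a step with unclustered set $U$ and pivot $v$. It creates no disagreement on a pair containing $v$. It creates one on another pair $ab$ in $U$ exactly when $ab$ is a non-edge with both ends adjacent to $v$, or an edge with exactly one end adjacent to $v$. Equivalently, $\{v,a,b\}$ is an open wedge. Given $U$, each open wedge inside $U$ therefore contributes $1/|U|$ to the disagreement probability of each of its three pairs. A pair enters $D$ in at most one step, so we may take $p_t$ to be the expected sum of $1/|U|$ over the steps in which $t$ lies inside $U$. ∎

**Pivoting inside clusters.** The closest predecessor of RepeatPivot is the Repulsion method of Cao and Xu [7]. For cluster deletion, it splits off closed neighborhoods recursively until only cliques remain, which gives a randomized 2-approximation. We take from their work the idea of pivoting again inside a cluster. What we add is the random stopping rule and its analysis for $\lambda\in[1/2,1)$.

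### 2.3 Edge Labeling

An *STC-labeling* is a set $F$ of pairs that meets every open wedge of $G$. Its edges are called *weak* and its non-edges *missing*, so

$$c(F)=(1-\lambda)|E_{\mathit{weak}}|+\lambda|E_{\mathit{miss}}|.$$

Sintos and Tsaparas [8] introduced such labelings to model strong triadic closure in social networks. Veldt [10] rounded them into cluster editing and cluster deletion solutions by flipping the labeled pairs and running Pivot, and [6] extends this method to LambdaCC.

For cluster deletion, Balmaseda et al. [3] gave a more direct and tighter analysis. They account for weak edges that end up inside clusters, and they use the fact that each open wedge contains a mistake. Section 4.2 uses both ideas in a setting with two weights and missing edges. Adriaens and Tatti [1] gave an LP-based 2-approximation for weighted labeling. For $\lambda=1/2$, they also improved the rounding factor to $3/2$, using a modified pivot rule and a case analysis.

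## 3 LambdaSTC Lower Bounds

The LambdaSTC problem [6] seeks an STC-labeling of minimum weight, whose value we denote by $\mathbf{STC}_{(\lambda)}$. Its LP relaxation is

$$\mathbf{LP}_{(\lambda)}=\min\Big\{\sum_e c_ez_e \;:\; z\ge0,\ \ \sum_{e\in t}z_e\ge1\ \text{ for all }t\in\mathcal W\Big\}.$$

**Packings.** Call $(y_t)_{t\in\mathcal W}$ a *packing* if $y\ge0$ and $\sum_{t\ni e}y_t\le c_e$ for every pair $e$. Write $|y|=\sum_t y_t$. For any feasible $z$,

$$|y|\le\sum_t y_t\sum_{e\in t}z_e\le\sum_e c_ez_e.$$

Every labeling gives a feasible $z$, and the mistakes of every clustering form a labeling. Hence

$$|y|\le\mathbf{LP}_{(\lambda)}\le\mathbf{STC}_{(\lambda)}\le\mathbf{CC}_{(\lambda)}.\tag{1}$$

## 4 Simpler LambdaCC Algorithms and Proofs

Sections 4.1 and 4.2 are independent of each other. Both rest on Lemma 2.1 and (1).

### 4.1 RepeatPivot algorithm

By Lemma 2.1, Pivot treats the three pairs of an open wedge equally, whereas LambdaCC charges more for the non-edge. Algorithm 1 corrects this imbalance by giving each non-edge further chances to be separated.

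> **Algorithm 1:** RepeatPivot$(G,\lambda)$
>
> 1. Set $\mathcal C=\{V\}$ and $q=(1-\lambda)/\lambda\in(0,1]$.
> 2. Replace each $C\in\mathcal C$ by the clusters of Pivot$(G[C])$, where $G[C]$ is the subgraph induced by $C$.
> 3. With probability $q$, return $\mathcal C$. Otherwise go to line 2.

We call one execution of lines 2 and 3 a *round*. The expected number of rounds is $1/q$.

**Theorem 4.1.** *For every $\lambda\in[1/2,1)$, the expected cost of RepeatPivot is at most $3\,\mathbf{LP}_{(\lambda)}$. In particular, it is a randomized 3-approximation for LambdaCC.*

*Proof.* Let $M$ be the mistake set of the output, and let $X_e$ count the calls to Pivot that create a disagreement on the pair $e$. Each call acts on an induced subgraph, whose open wedges are open wedges of $G$. Apply Lemma 2.1 to each call conditionally on the past, sum over the calls, and take expectations. This gives numbers $P_t\ge0$, for $t\in\mathcal W$, with

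$$\mathbb E[X_e]=\sum_{t\ni e}P_t\qquad\text{for every pair }e.$$

An edge is cut by at most one call and then stays cut. So $\Pr[e\in M]=\mathbb E[X_e]$ for $e\in E$.

For a non-edge, $X_e$ counts the rounds that leave $e$ inside a cluster. Each such round is the last with probability $q$, regardless of what came before. So $\Pr[e\in M]=q\,\mathbb E[X_e]$ for $e\notin E$.

Set $y_t=(1-\lambda)P_t$. Since $\lambda q=1-\lambda$, every pair satisfies

$$c_e\Pr[e\in M]=\sum_{t\ni e}y_t.\tag{2}$$

The left side is at most $c_e$, so $y$ is a packing. Summing (2) over all pairs and using (1) gives $\mathbb E[c(M)]=3|y|\le3\,\mathbf{LP}_{(\lambda)}$. ∎

### 4.2 CoverFlipPivot algorithm

We now turn to the algorithm of Bengali and Veldt. Its first line is the local-ratio method [5], written in terms of packings.

> **Algorithm 2:** CoverFlipPivot$(G,\lambda)$ [6]
>
> 1. *Cover:* Start from $y=0$. For each $t\in\mathcal W$ in turn, raise $y_t$ as far as possible while keeping $y$ a packing. Let $F=\{e:\sum_{t\ni e}y_t=c_e\}$.
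> 2. *Flip:* Form $\hat G=(V,E\triangle F)$, where $\triangle$ is symmetric difference.
> 3. Return Pivot$(\hat G)$.

We first analyze lines 2 and 3 for an arbitrary labeling. The bound $2c(F)$ below is Theorem 4.1 of [6].

**Theorem 4.2.** *Let $\lambda\in[1/2,1)$, let $F$ be any STC-labeling of $G$, and let $\hat G=(V,E\triangle F)$. The mistake set $M$ of the clustering Pivot$(\hat G)$ satisfies*

$$\mathbb E[c(M)]\le c(F)+\mathbb E[c(F\setminus M)]\le 2c(F).$$

*Proof.* We claim that in every open wedge $t$ of $\hat G$, some pair of maximum weight belongs to $F$. If one of the two $\hat G$-edges of $t$ is not in $E$, then it is in $F$ and has the largest possible weight, $\lambda$. Otherwise both lie in $E\setminus F$. The third pair must then be in $F$, or else $t$ would be an open wedge of $G$ that $F$ does not meet. Being a flipped non-edge of $\hat G$, this pair is in $E$, so all three weights are equal. This proves the claim, and hence

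$$c(t\setminus F)\le2\,c(t\cap F).\tag{3}$$

Let $D$ be the set of disagreements with $\hat G$. Multiply (3) by the number $p_t$ from Lemma 2.1 and sum over $t\in\mathcal W(\hat G)$ to get

$$\mathbb E[c(D\setminus F)]\le2\,\mathbb E[c(D\cap F)].\tag{4}$$

The graphs $G$ and $\hat G$ differ exactly on $F$, so $M=F\triangle D$ and $D\cap F=F\setminus M$. Therefore

$$\mathbb E[c(M)]=c(F)-\mathbb E[c(D\cap F)]+\mathbb E[c(D\setminus F)]\le c(F)+\mathbb E[c(F\setminus M)].\qquad∎$$

The next statement is Corollary 4.2 of [6], with 5 in place of 6.

**Corollary 4.3.** *For $\lambda\in[1/2,1)$, rounding a $\beta$-approximate LambdaSTC labeling as in Theorem 4.2 gives a randomized $2\beta$-approximation for LambdaCC. Moreover, $\mathbf{STC}_{(\lambda)}\le\mathbf{CC}_{(\lambda)}\le2\,\mathbf{STC}_{(\lambda)}$, and CoverFlipPivot is a randomized 5-approximation.*

*Proof.* The first claim follows from Theorem 4.2 and (1). The second follows in the same way by taking an optimal labeling.

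In Algorithm 2, each $y_t$ stops rising only when the constraint of some pair in $t$ is tight, so $F$ is an STC-labeling. By the definition of $F$, every $S\subseteq F$ satisfies

$$c(S)=\sum_{t\in\mathcal W}y_t\,|t\cap S|.$$

Taking $S=F$ gives $c(F)\le3|y|$. Taking $S=F\setminus M$ gives $c(F\setminus M)\le2|y|$, because $M$ meets every $t\in\mathcal W$. Theorem 4.2 and (1) now give $\mathbb E[c(M)]\le5|y|\le5\,\mathbf{CC}_{(\lambda)}$. ∎

**Deterministic pivots.** As in [9], averaging removes the randomness from Theorem 4.2 and Corollary 4.3. Put $s_e=c_e$ for $e\notin F$ and $s_e=-2c_e$ for $e\in F$, so that (3) reads $s(t)\le0$. At a step with unclustered set $U$, let $D_v$ be the disagreements with $\hat G$ that pivot $v$ would create. These are the pairs opposite $v$ in open wedges of $\hat G[U]$, so

$$\sum_{v\in U}s(D_v)=\sum_{t\in\mathcal W(\hat G[U])}s(t)\le0.$$

We can therefore always choose a pivot with $s(D_v)\le0$. Then $s(D)\le0$, so (4) and the bounds derived from it hold without expectations.

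### 4.3 Runtime Analysis

Let $n=|V|$ and $m=|E|$. Isolated nodes form singleton clusters, so we assume there are none.

**RepeatPivot.** A round takes $O(m)$ time, so the expected runtime is $O(m\lambda/(1-\lambda))$. To obtain a bound independent of $\lambda$, build $G[C]$ and its degrees once, when the cluster $C$ first appears. Set cliques aside, since Pivot never changes them, and stop early if only cliques remain.

Call a node *universal* in $C$ if it is adjacent to all other nodes of $C$. If the first pivot of a call is universal, then $C$ is unchanged, and a degree check detects this in $O(1)$ time. Otherwise the call splits $C$. For a non-clique, a split has probability at least $2/|C|$ in each round. The total expected work on $C$, including building and splitting it, is thus $O(\sum_{v\in C}d_v)$.

When a call splits $C$, none of its pivots is universal in $C$, since the first is not and the others are not adjacent to the first. Each pivot is, however, universal in its new cluster and in all later clusters containing it. Hence a node serves as a pivot in at most one splitting call. Every new cluster containing $v$ is created by $v$ or a neighbor of $v$, so $v$ belongs to at most $d_v+1$ distinct clusters besides $V$. The expected runtime is therefore $O(\sum_v d_v^2)$.

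**CoverFlipPivot.** The bounds are those of [6]. With constant-time lookups for pairs, line 1 takes $O(\sum_v d_v^2)$ time by scanning the pairs of neighbors of each node. The graph $\hat G$ has at most $m+|\mathcal W|$ edges, so randomized Pivot fits within the same bound. The deterministic version takes $O(n^3)$ time. To maintain the scores $s(D_v)$, it examines each triple once at the start and once when the triple first loses a node.

## 5 Conclusion

For $\lambda\ge1/2$, the basic identity for Pivot is enough to approximate LambdaCC combinatorially. Combined with a random stopping rule, it gives a factor of 3 against the LambdaSTC LP without solving that LP. Combined with one observation about heaviest pairs, it gives the rounding theorem of Bengali and Veldt and a factor of 5 for their algorithm. CoverFlipPivot retains two advantages over RepeatPivot: it computes an explicit lower bound, and it is easy to derandomize. A natural question is whether an equally simple algorithm can offer both of these at a factor of 3.
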